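# An Osgood test for the explosion of impulsive portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A portfolio without short sales or borrowing pays for each transaction a fee $k(v)\ge K>0$ that is concave in the turnover $v$. We ask whether it can finance infinitely many transactions, and become infinitely rich, in finite time. The question is answered for two classes of markets, each described by a modulus $\rho$ with positive lower index. The first consists of Gaussian moving averages, observed together with the whole past of their noise, whose forecasts over a horizon $h$ have size $\rho(h)$ and satisfy a matching smoothness condition. The second consists of diffusions $\exp f(X)$, where $X$ is a Brownian motion and $f$ is odd, concave on the positive half-line and equal to $\rho$ near zero. Explosion is possible if and only if $\int^\infty \rho^{-1}\big(k(v)/v\big)\,dv/k(v)<\infty$. In particular, a constant fee excludes it if and only if $\int_0 dh/\rho(h)=\infty$. For fractional Brownian motion with $H\ne1/2$, a fee of order $v/(\log v)^a$ suffices if and only if $a\le H/(1-H)$. For mixed fractional Brownian motion with $H>1/2$, a constant fee suffices if and only if $H\ge 3/4$.

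**Keywords:** impulsive control, concave transaction costs, explosion, Osgood condition, fractional Brownian motion

## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $(\mathcal F_t)$ satisfying the usual conditions. The market consists of a bank account $S^0\equiv1$ and $d$ assets with prices $S^i(t)=S^i(0)e^{Z^i(t)}$, where $Z$ is continuous and adapted and $Z(0)=0$. As in Palczewski and Stettner [16], an impulsive strategy $\Pi=\big((N_0,0),(N_1,C_1,\tau_1),\dots\big)$ is given by an initial portfolio $N_0\in[0,\infty)^{d+1}$, non-decreasing stopping times $\tau_n\le\infty$, and $\mathcal F_{\tau_n}$-measurable portfolios $N_n\in[0,\infty)^{d+1}$ and consumptions $C_n\ge0$. On $\{\tau_n<\infty\}$ they satisfy

$$N_n\cdot S(\tau_n)+C_n+k(V_n)=N_{n-1}\cdot S(\tau_n),\qquad V_n=\sum_{i=1}^d|N^i_n-N^i_{n-1}|\,S^i(\tau_n).\tag{1}$$

About the fee $k:[0,\infty)\to(0,\infty)$ we assume that

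i) $K=k(0)>0$,

ii) $k$ is continuous, non-decreasing and concave.

This covers constant fees, fixed plus proportional costs, and volume discounts. If $k'(0+)<\infty$, the cost function belongs to the class considered in [16].

We denote by $\mathcal A(x)$ the strategies with initial wealth at most $x$. Wealth is measured before transactions: $W(0)=N_0\cdot S(0)$, and $W(t)=N_n\cdot S(t)$ for $\tau_n<t\le\tau_{n+1}$. Let $W^*(T)$ be the supremum of $W(t)$ over those $t\le T$ at which it is defined. A strategy **explodes** if $W^*(T)=\infty$ for some finite $T$.

**Assumption F.** No strategy explodes with positive probability.

A fixed fee is the standard reason for admitting only impulsive strategies (see [6], [16]). In (1), however, the fee is paid out of the portfolio, and trading gains may cover infinitely many fees. This is recognised in [16], where F is imposed as a hypothesis. The uniform decay of $\mathbb E e^{-\alpha\tau_n}$, on which the existence theorems of that paper rest, is derived there from a bound on expected wealth. The costs of [16] also allow economies of scale, so the fee per unit of turnover may vanish as the investor grows rich. We ask how fast it may vanish before F fails.

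The two extreme cases are understood. Without costs, the wealth of simple long-only strategies is bounded in probability exactly when prices are semimartingales [11], and fractional Brownian motion admits arbitrage [2], [18]. Proportional costs remove this arbitrage [8] and make expected utility finite [5]. Arbitrage under fixed and concave costs is studied in [10] and [19], and fractional markets with superlinear costs in [9]. Closer to our question, [4] finds asymptotic arbitrage in a sequence of fractional binary markets whose proportional costs vanish quickly enough, and [14] simulates fractional arbitrage strategies on a fixed grid with a minimum fee. We know of no earlier test that locates the boundary between the two extremes for a given fee schedule.

We give such a test in terms of a modulus $\rho$ (Definition 2.1) and the integral

$$I(x,y)=\int_x^y\rho^{-1}\Big(\frac{k(v)}v\Big)\frac{dv}{k(v)}.\tag{2}$$

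For Gaussian moving averages, $\rho(h)$ is the size of the best forecast of the return over a horizon $h$. Under two bounds on the kernel (Assumptions UB and LB), and with the past of the noise observed, Theorem 4.1 shows that F holds if and only if $I(1,\infty)=\infty$. The same condition is equivalent to the uniform decay of $\mathbb Ee^{-\alpha\tau_n}$. Theorem 4.2 shows that, up to constant factors, $I(x,y)$ is the shortest time in which wealth can pass from $x$ to $y\ge2x$, with an error probability that is small when the attainable growth rate at $x$ is large. Theorem 5.1 proves the same test for a class of one-dimensional Feller diffusions, which lie within the setting of [16].

The form of (2) has a simple explanation. At wealth $v$ a transaction costs the fraction $\varepsilon=k(v)/v$, and it takes time $\rho^{-1}(\varepsilon)$ to earn a forecastable return of this size. Wealth should therefore follow $v'=k(v)/\rho^{-1}(k(v)/v)$, and (2) is Osgood's integral [15] for this equation. What matters is predictability, not roughness of paths. A constant fee is enough for Brownian motion, but not for the smoother fractional Brownian motion with $H>1/2$.

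Several ingredients of the proofs are borrowed. Comparison with a semimartingale inside the bid-ask spread is the method of consistent price systems (see [7]). Rogers [18] obtained semimartingales by changing a kernel near zero, oscillations are counted in [5], and Lemma 2.3 is a form of [16, Proposition 2.1]. The additional work is to obtain estimates that lose no logarithm as the spread vanishes, and to sum them over levels of wealth.

## 2. Preliminary results

**DEFINITION 2.1.** A **modulus** is a continuous, strictly increasing function $\rho$ on $[0,1]$ such that $\rho(0)=0$, $q(h)=\rho(h)/h$ is non-increasing and, for some $\beta\in(0,1/2)$ and $L\ge1$,

$$\rho(s)\le L(s/h)^\beta\rho(h),\qquad 0<s\le h\le1.\tag{3}$$

We put $\rho(h)=h\rho(1)$ for $h>1$. All the properties above then hold on $[0,\infty)$, and $\rho(h)\le Ch^\beta$ on bounded sets. Here and below $C$ denotes a positive constant which depends only on $\rho$, $k$ and the market, and which may change from line to line. Define

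$$\theta=\rho^{-1},\qquad g(\varepsilon)=\frac{\varepsilon}{\theta(\varepsilon)}=q\big(\theta(\varepsilon)\big),\qquad \bar k(v)=\frac{k(v)}v,\qquad G(v)=g\big(\bar k(v)\big).$$

The functions $g$ and $\bar k$ are non-increasing, and $\bar k(v/a)\le a\bar k(v)$ for $a\ge1$. The function $G$ is continuous and non-decreasing, $g,G\ge q(1)>0$, and

$$I(x,y)=\int_x^y\frac{dv}{vG(v)}.$$

**LEMMA 2.2.**

i) $\int_0^hq(s)\,ds\le C\rho(h)$ for $h>0$.

ii) $g(\varepsilon/a)\le(La)^{1/\beta}g(\varepsilon)$ for $a\ge1$.

iii) If $\varepsilon\le k(1)\vee\rho(1)$, then $\varepsilon\le Cg(\varepsilon)^{-\beta}$ and $\theta(\varepsilon)\le Cg(\varepsilon)^{-1-\beta}$.

iv) $I(x,2x)\ge1/(CG(x))$.

**Proof.** Integrating (3) gives i). With $s=\theta(\varepsilon/a)$ and $h=\theta(\varepsilon)$, (3) gives $h/s\le(La)^{1/\beta}$, which implies ii). In iii) we have $\varepsilon\le C\theta(\varepsilon)^\beta=C(\varepsilon/g(\varepsilon))^\beta\le Cg(\varepsilon)^{-\beta}$, and $\theta(\varepsilon)=\varepsilon/g(\varepsilon)$. Finally, ii) gives $G(2x)\le CG(x)$, hence iv). ■

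We shall cut the range of wealth at the points where $G$ doubles. For $1\le x<y\le\infty$ with $I(x,y)<\infty$ put

$$G_j=2^jG(x),\qquad x_j=y\wedge\inf\{v\ge x:\ G(v)\ge G_j\},\qquad\lambda_j=\log\frac{x_{j+1}}{x_j}.$$

The index $j\ge0$ always runs over those values for which $x_j<y$. For them $x_{j+1}$ is finite, $G(x_j)=G_j$, and $G_j\le G\le2G_j$ on $[x_j,x_{j+1}]$. Moreover $x_j$ increases to $y$. Hence

$$I(x,y)\le\sum_j\frac{\lambda_j}{G_j}\le2I(x,y).\tag{4}$$

**LEMMA 2.3.** For every $\Pi\in\mathcal A(x)$ there is a strategy in $\mathcal A(2x)$ with the same transaction times for which $W^*(T)\ge nK$ on $\{\tau_n\le T\}$, for all $n$ and $T$.

**Proof.** After the $n$-th transaction hold $2N_n$ together with an additional amount $nK$ in the bank. The turnover is $2V_n$, and $k(2V_n)\le2k(V_n)-K$ by concavity. The saving pays for the additional deposit, and any surplus is consumed. ■

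## 3. An upper bound for the wealth

The following condition says that the log-price is within $\varepsilon$ of a semimartingale whose drift is of order $g(\varepsilon)$ on a suitable clock. We write $|A|$ for the total variation process of $A$, and $\langle M\rangle=\sum_i\langle M^i\rangle$.

**Assumption SP.** There are $\kappa\in\{0,1\}$ and a continuous, non-decreasing, integrable process $\Lambda$ with $\Lambda(0)=0$ such that the following holds for each $0<\varepsilon\le\rho(1)$, with $g=g(\varepsilon)$. There is a process $\tilde Z=\tilde Z(0)+M+A$ with $|\tilde Z-Z|\le\varepsilon$, where $M$ is a continuous martingale and $A$ is an adapted càdlàg process of finite variation. For every $T>0$, the process $D=|A|+\frac12\langle M\rangle$ satisfies

$$D(t)-D(s)\le Cg\,\big(\Lambda(t)-\Lambda(s)\big)+\Xi,\qquad0\le s\le t\le T,\tag{5}$$

with a random variable $\Xi\ge0$ such that

$$\mathbb E\,\Xi+\big(\mathbb E\langle M\rangle(T)\big)^{1/2}\le Cg^{1-\beta^2}(T+g^{-\kappa}).\tag{6}$$

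**PROPOSITION 3.1.** Under SP there is a constant $C_*$ such that, for $x\ge1$, $T>0$ and $\Pi\in\mathcal A(x)$,

$$\mathbb E\Big(I\big(x,x\vee W^*(T)\big)-C_*\Lambda(T)\Big)^+\le CG(x)^{-\beta^2}\big(T+G(x)^{-\kappa}\big).$$

**Proof.** By Fatou's lemma we may assume that $\Pi$ has a bounded number of transactions, and we may replace $W^*(T)$ by $w=W^*(T)\wedge y$ with $y<\infty$. Take the levels $x_j$ of Section 2. Let $\varepsilon_j=c\,\bar k(x_{j+1})$, where $c\in(0,1/4]$ is a constant with $ck(1)\le1\wedge\rho(1)$. By Lemma 2.2, $G_j\le g(\varepsilon_j)\le CG_j$.

The process $W$ is left-continuous and has no upward jumps. If $x_j<w$, let $s_j$ and $t_j$ be the first times at which it reaches $x_j$ and $x_{j+1}\wedge w$. It takes exactly these values at these times. The intervals $[s_j,t_j]$ lie in $[0,T]$ and do not overlap.

Fix $j$ and use SP with $\varepsilon=\varepsilon_j$. Put $\tilde S^0=1$ and $\tilde S^i=S^i(0)e^{\tilde Z^i}$, so that $|\tilde S^i-S^i|\le2\varepsilon_jS^i$. A transaction made in $[s_j,t_j)$ starts from wealth at most $x_{j+1}$. Its turnover therefore satisfies $V_n\le2x_{j+1}$, and

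$$k(V_n)\ge V_n\bar k(2x_{j+1})\ge2\varepsilon_jV_n.$$

By (1),

$$(N_n-N_{n-1})\cdot\tilde S(\tau_n)\le-k(V_n)+2\varepsilon_jV_n\le0.$$

Thus these transactions do not increase the value of the portfolio at the prices $\tilde S$.

Let $\pi^i(t)$, $i=1,\dots,d$, be the fraction of that value held in asset $i$ just before $t$, with $\pi=0$ for the empty portfolio. Then $\pi$ is predictable, $\pi^i\ge0$ and $\sum_i\pi^i\le1$. Between transactions Itô's formula gives

$$d\log(N\cdot\tilde S)\le\pi\cdot dM+dD.$$

Indeed, the second order term is at most $\frac12d\langle M\rangle$, and a jump of the left-hand side is at most $|\Delta A|$. Put $M_j=\int_0^\cdot\pi\cdot dM$, so that $\langle M_j\rangle\le\langle M\rangle$. Returning to the prices $S$ at the two end points and using (5), we obtain

$$\log\frac{x_{j+1}\wedge w}{x_j}\le CG_j\big(\Lambda(t_j)-\Lambda(s_j)\big)+\Xi_j+2\sup_{t\le T}|M_j(t)|+2\varepsilon_j.$$

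Divide by $G_j$ and sum over those $j$ for which $x_j<w$. This yields

$$I(x,x\vee w)\le C_*\Lambda(T)+\sum_jG_j^{-1}\Big(\Xi_j+2\sup_{t\le T}|M_j(t)|+2\varepsilon_j\Big).$$

By (6), Doob's inequality and Lemma 2.2 iii), the $j$-th term has mean at most $CG_j^{-\beta^2}(T+G_j^{-\kappa})$. These bounds decrease geometrically in $j$. ■

**COROLLARY 3.2.** If SP holds and $I(1,\infty)=\infty$, then for all $x\ge1$ and $\alpha>0$

$$\sup_{\Pi\in\mathcal A(x)}\mathbb E\,e^{-\alpha\tau_n}\to0,\qquad n\to\infty.\tag{7}$$

Consequently $\tau_n\to\infty$ a.s. for every strategy, and F holds.

**Proof.** For $nK>2x$, Lemma 2.3, Proposition 3.1 and Markov's inequality give

$$\mathbb P(\tau_n\le T)\le\frac{C\big(\mathbb E\Lambda(T)+T+1\big)}{I(2x,nK)}.$$

Since $\mathbb Ee^{-\alpha\tau_n}\le\mathbb P(\tau_n\le T)+e^{-\alpha T}$, we obtain (7). Finitely many transactions at continuous prices leave the wealth bounded on compact intervals. ■

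Property (7) yields the conclusion of [16, Lemma 4.1]. No bound on expected wealth has been used.

## 4. Gaussian markets

Let $B$ be a two-sided $m$-dimensional Brownian motion, and let $\mathcal F_t$ be generated by its increments on $(-\infty,t]$ and the null sets. We consider

$$Z(t)=\mu t+\int_{-\infty}^t\big(\varphi(t-u)-\varphi(-u)\big)\,dB(u),\tag{8}$$

where $\mu\in\mathbb R^d$, and $\varphi:\mathbb R\to\mathbb R^{d\times m}$ vanishes on $(-\infty,0]$ and is locally absolutely continuous on $(0,\infty)$. The norm of a matrix is the Euclidean one. Let $\rho$ be a modulus.

**Assumption UB.** $\|\varphi'\|_{L^2(h,\infty)}\le Lq(h)$ for $0<h\le1$, and hence for all $h>0$.

**Assumption LB.** $\|\varphi(\cdot+h)-\varphi\|_{L^2(0,\infty)}\ge\rho(h)/L$ for $0<h\le1$.

The left-hand side of LB is the $L^2$ norm of the centred forecast $\mathbb E\{Z(t+h)-Z(t)\,|\,\mathcal F_t\}-\mu h$. Under UB it is at most $L\int_0^hq\le C\rho(h)$, by Minkowski's inequality. The two assumptions together thus identify $\rho$ with the size of the forecast. The estimates below also show that, under UB, (8) is well defined and has a continuous version.

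**THEOREM 4.1.** Under UB and LB the following conditions are equivalent:

a) Assumption F holds;

b) $\tau_n\to\infty$ a.s. for every strategy;

c) property (7) holds for all $x\ge1$ and $\alpha>0$;

d) $I(1,\infty)=\infty$.

The implications d) ⇒ c) ⇒ b) ⇒ a) require only UB. If d) fails, then from every initial portfolio containing an asset with a non-deterministic price some strategy explodes with positive probability.

**THEOREM 4.2.** Assume UB and LB. There is a constant $C$ such that, whenever $x\ge1$, $2x\le y\le\infty$ and $I=I(x,y)<\infty$,

$$\sup_{\Pi\in\mathcal A(x)}\mathbb P\big(W^*(I/C)\ge y\big)\le CG(x)^{-\beta^2},$$

while some strategy starting with $x$ in the bank satisfies

$$\mathbb P\big(W^*(CI)\ge y\big)\ge1-CG(x)^{-\beta}.$$

The proofs are given at the end of the section. We begin with the effect of flattening the kernel on $(0,h)$.

**LEMMA 4.3.** Assume UB and put $\psi_h=(\varphi-\varphi(h))1_{(0,h)}$. For $0<r\le h\le1$,

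$$|\varphi(h)|^2\le Cq(h)^{1-\beta},\qquad\|\psi_h\|_{L^2}\le C\rho(h),\qquad\|\psi_h(\cdot+r)-\psi_h\|_{L^2(\mathbb R)}\le C\rho(h)(r/h)^\beta.$$

**Proof.** The Schwarz inequality gives

$$\int_s^{2s}|\varphi'|\le L\sqrt s\,q(s).\tag{9}$$

For $h\le s\le1$ we have both $q(s)\le q(h)$ and $q(s)\le Cs^{\beta-1}$. Their geometric mean with weights $(1-\beta)/2$ and $(1+\beta)/2$ gives

$$\sqrt s\,q(s)\le Cq(h)^{(1-\beta)/2}s^{\beta^2/2}.$$

Summing (9) over $s=2^lh\le1$ proves the first bound.

For $0<u<h$ we have $|\psi_h(u)|\le\int_0^h|\varphi'(u+s)|\,ds$. The second bound follows from Minkowski's inequality and Lemma 2.2 i).

Since $|\psi_h'|\le|\varphi'|$ on $(0,\infty)$, the same argument gives $\|\psi_h(\cdot+r)-\psi_h\|_{L^2(0,\infty)}\le C\rho(r)$. The negative half-line contributes

$$\|\psi_h\|_{L^2(0,r)}\le\|\psi_r\|_{L^2}+\sqrt r\,|\varphi(h)-\varphi(r)|\le C\rho(r)+L\sum_{l\ge0:\ 2^lr<h}2^{-l/2}\rho(2^lr),$$

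where (9) was used again. Now apply (3) and $\beta<1/2$. ■

**PROPOSITION 4.4.** UB implies SP with $\Lambda(t)=t$ and $\kappa=1$.

**Proof.** Put $h=\theta(\varepsilon)\le1$, $g=\varepsilon/h$ and $\delta=g^{-1-\beta}$. By Lemma 2.2 iii), $h\le C\delta$. We construct $\tilde Z$ separately on cells of length $\delta$.

For $t\ge0$ the stochastic Fubini theorem gives

$$Z(t)=\varphi(h)B(t)+\mu t+\int_0^t\big(a(s)+b(s)\big)ds+R(t),$$

where

$$a(s)=\int_0^{(s-h)^+}\!\!\varphi'(s-u)\,dB(u),\quad b(s)=\int_{-\infty}^0\varphi'(s-u)\,dB(u),\quad R(t)=\int_0^t\psi_h(t-u)\,dB(u).$$

By UB and Lemma 4.3,

$$\|a(s)\|_2\le Lg,\qquad\|b(s)\|_2\le Lq(s),\qquad\|R(t)-R(s)\|_2\le C\varepsilon\big(|t-s|/h\big)^\beta\quad(|t-s|\le h).$$

For an interval $J\subset[0,\infty)$ of length $h$ let

$$H_J=\sup_{s\ne t\in J}\frac{|R(t)-R(s)|}{\varepsilon(|t-s|/h)^{\beta/2}}.$$

The process $R$ is Gaussian. Kolmogorov's theorem [17, Theorem I.2.1], applied after rescaling, therefore bounds each moment of $H_J$ by a constant independent of $J$ and $\varepsilon$.

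Let $\varsigma_0=0$, let $\varsigma_{l+1}$ be the first time after $\varsigma_l$ at which $|R-R(\varsigma_l)|=\varepsilon$, and put $\tilde R=R(\varsigma_l)$ on $[\varsigma_l,\varsigma_{l+1})$. The interval $J$ contains at most $1+H_J^{2/\beta}$ of these times. Hence the number $\nu$ of jumps of $\tilde R$ in $[0,\delta]$ satisfies $\|\nu\|_2\le C\delta/h$.

Put $\tilde Z=Z-R+\tilde R$ on $[0,\delta)$. Repeat the construction on each cell $[n\delta,(n+1)\delta)$, with the origin of time moved to $n\delta$. Then $|\tilde Z-Z|\le\varepsilon$ and $\tilde Z=M+A$ with $M=\varphi(h)B$. At the end of a cell $A$ jumps by at most $\varepsilon$. Its variation over $(n\delta,(n+1)\delta]$ is therefore at most $\xi_n+\eta_n$, where

$$\xi_0=|\mu|\delta+\int_0^\delta|a(s)|\,ds+\varepsilon(\nu+1),\qquad\eta_0=\int_0^\delta|b(s)|\,ds,$$

and $\xi_n,\eta_n$ are the corresponding quantities for the $n$-th cell. Each $\xi_n$ depends only on the increments of $B$ in its own cell, so the $\xi_n$ are i.i.d. Moreover,

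$$\|\xi_n\|_2\le Cg\delta,\qquad\mathbb E\eta_n\le C\rho(\delta)\le C\delta^\beta=C\delta g^{1-\beta^2}.$$

Let $\bar n=\lfloor T/\delta\rfloor+1$. An interval $(s,t]$ meets at most $(t-s)/\delta+2$ consecutive cells. Thus (5) holds with

$$\Xi=2\mathbb E\xi_0+2\max_{n\le\bar n}\Big|\sum_{l<n}(\xi_l-\mathbb E\xi_l)\Big|+\sum_{l<\bar n}\eta_l+\tfrac12|\varphi(h)|^2T.$$

By Doob's inequality and Lemma 4.3, the left-hand side of (6) is at most

$$C\Big(g\delta+g\sqrt{\delta(T+\delta)}+g^{1-\beta^2}(T+\delta)+g^{1-\beta}T+\sqrt{g^{1-\beta}T}\Big).$$

Since $\delta=g^{-1-\beta}$, $\sqrt{T/g}\le T+1/g$ and $\beta^2<\beta/2$, this is at most $Cg^{1-\beta^2}(T+1/g)$. ■

We now construct a strategy that attains the rate $G$.

**PROPOSITION 4.5.** Assume UB and LB. There is a constant $C$ with the following property. Let $x\ge1$, $G(x)\ge C$, $x<y\le\infty$ and $I(x,y)<\infty$. For an investor holding at least $x$, all of it in the bank, at a deterministic time $t_*$, there are a strategy, an event $E$ and a random time $\vartheta$ such that

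i) $W^*(\vartheta)\ge y$ on $E$,

ii) $\mathbb P(E\,|\,\mathcal F_{t_*})\ge1-CG(x)^{-\beta}$,

iii) $\vartheta<\infty$ a.s., and $\mathbb P\big(\vartheta>t_*+C(I(x,y)+1/G(x))\big)\le CG(x)^{-\beta}$.

**Proof.** Take the levels of Section 2, and put $\varepsilon_j=\bar k(x_j)$ and $h_j=\theta(\varepsilon_j)=\varepsilon_j/G_j$. Since $G(x)$ is large, Lemma 2.2 iii) gives $h_j\le1$ and $\varepsilon_j\le1/8$. By LB there is an asset $i=i_j$ whose row $\varphi^i$ satisfies

$$\omega_j:=\|\varphi^i(\cdot+h_j)-\varphi^i\|_{L^2(0,\infty)}\ge\frac{\varepsilon_j}{L\sqrt d}.$$

Write

$$Z^i(t+h_j)-Z^i(t)=\mu^ih_j+Y_j(t)+U_j(t),$$

where $Y_j(t)$ is the centred forecast given $\mathcal F_t$ and $U_j(t)=\int_t^{t+h_j}\varphi^i(t+h_j-u)\,dB(u)$. The variance of $Y_j(t)$ is $\omega_j^2$. By Lemmas 4.3 and 2.2, the variance of $U_j(t)$ satisfies

$$\sigma_j^2\le2h_j|\varphi(h_j)|^2+2\|\psi_{h_j}\|^2_{L^2}\le C\varepsilon_jG_j^{-\beta}.\tag{10}$$

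Put $Q=18+|\mu|/q(1)$. Call a period $[lh_j,(l+1)h_j]$, $l\in\mathbb N$, **favourable** for stage $j$ if $Y_j(lh_j)\ge Q\varepsilon_j$. This is known at the beginning of the period, and its probability is at least some $p>0$ independent of $j$ and $x$. The moving average $Y_j$ is ergodic along the grid, so there are infinitely many favourable periods.

*The strategy.* Stage $j$ starts when stage $j-1$ ends, and stage $0$ starts at $t_*$. Stage $j$ consists of its first

$$\nu_j=\lceil(\lambda_j+1)/\varepsilon_j\rceil$$

favourable periods. At the beginning of each of them all cash is put into asset $i_j$, and at the end the asset is sold. If the wealth is below $x_j/4$ when a transaction is due, trading stops for good. The schedule of periods is defined whether or not trading has stopped, and $\vartheta$ is the time at which it ends.

*The wealth.* At wealth $w\ge x_j/4$ we have $\bar k(w)\le4\varepsilon_j\le1/2$. A purchase or sale is then feasible, and it multiplies the wealth by at least $1-4\varepsilon_j\ge e^{-8\varepsilon_j}$. In a favourable period the log-price rises by at least $18\varepsilon_j+U_j$.

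The periods of stage $j$ begin at stopping times and do not overlap. The corresponding values of $U_j$ are therefore i.i.d. $N(0,\sigma_j^2)$ and independent of $\mathcal F_{t_*}$. Let $E_j$ be the event that, for each $l\le\nu_j$, the sum of the first $l$ of them is at least $-1-\varepsilon_jl$. The exponential martingale inequality and (10) give

$$\mathbb P(E_j^c\,|\,\mathcal F_{t_*})\le\exp(-2\varepsilon_j/\sigma_j^2)\le CG_j^{-\beta}.$$

Hence $E=\bigcap_jE_j$ satisfies ii).

Suppose that $E_j$ occurs and that stage $j$ starts with at least $x_j$. By induction on $l$, the wealth just before and just after the $l$-th sale is at least

$$x_j\exp(18\varepsilon_jl-16\varepsilon_jl-1-\varepsilon_jl)=x_je^{\varepsilon_jl-1}>x_j/4.$$

Thus trading does not stop, and the stage ends with at least $x_{j+1}$. This proves i).

*The time.* By UB, for $l\ge1$ the covariance of $Y_j(0)$ and $Y_j(lh_j)$ is in absolute value at most

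$$\omega_j\,\big\|\varphi^i(\cdot+(l+1)h_j)-\varphi^i(\cdot+lh_j)\big\|_{L^2(0,\infty)}\le\omega_jLh_jq(lh_j).$$

Their correlation is therefore at most $Cq(lh_j)/G_j$ in absolute value. For events determined by each of two jointly normal variables, the covariance of the indicators is bounded by the absolute value of the correlation (Gebelein's inequality). By Lemma 2.2 i), the number of favourable periods among $n$ consecutive ones has variance at most

$$n\Big(1+\frac C{G_j}\sum_{l=1}^nq(lh_j)\Big)\le Cn\,\frac{\rho(nh_j)}{\varepsilon_j}=Cn^2\,\frac{q(nh_j)}{G_j}.$$

Take $n=\lceil2\nu_j/p\rceil$. Then $nh_j\ge1/G_j$, so $q(nh_j)/G_j\le\rho(1/G_j)\le CG_j^{-\beta}$. By Chebyshev's inequality, a deterministic interval of length

$$T_j=(n+1)h_j\le C(\lambda_j+1)/G_j$$

contains at least $\nu_j$ favourable periods, except with probability $CG_j^{-\beta}$.

Fix an index $j_0$ and a time $t\ge t_*$. Lay intervals of lengths $T_{j_0},T_{j_0+1},\dots$ one after another, starting at $t$. If stage $j_0$ has started by time $t$, and each interval contains the required number of favourable periods, then each stage ends no later than its interval. Therefore

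$$\mathbb P\Big(\vartheta>t+\sum_{j\ge j_0}T_j\Big)\le\mathbb P(\text{stage }j_0\text{ starts after }t)+CG_{j_0}^{-\beta}.\tag{11}$$

By (4), $\sum_jT_j\le C(I(x,y)+1/G(x))$. Taking $j_0=0$ and $t=t_*$ gives the estimate in iii). Each stage has finite duration, so $\vartheta<\infty$ if there are finitely many stages. Otherwise let $t\to\infty$ and then $j_0\to\infty$ in (11). ■

**Proof of Theorem 4.1.** The implications d) ⇒ c) ⇒ b) ⇒ a) follow from Proposition 4.4 and Corollary 3.2 with its proof.

Suppose that $I(1,\infty)<\infty$. Then $G$ is unbounded and $\bar k(v)\to0$. Choose $x$ so large that Proposition 4.5 applies with $y=\infty$ and the bound in ii) is at least $1/2$. Keep the initial portfolio until time $1$. It contains an asset with a non-degenerate lognormal price, so with positive probability selling all assets leaves at least $x$ in the bank. On this event sell, and apply Proposition 4.5 with $t_*=1$. The strategy explodes with positive probability, and a) fails. ■

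**Proof of Theorem 4.2.** By Lemma 2.2 iv), $1/G(x)\le CI$. Apply Propositions 4.4 and 3.1 with $T=I/(2C_*)$. On $\{W^*(T)\ge y\}$ the variable under the expectation in Proposition 3.1 is at least $I/2$, so Markov's inequality gives the first estimate. The second follows from Proposition 4.5 when $G(x)$ is large. For the remaining $x$ it is trivial after enlarging $C$. ■

## 5. Diffusion markets

The processes (8) need not be Markov with finitely many factors. We now show that the same test governs a class of Feller markets.

Let $f$ be an odd increasing homeomorphism of $\mathbb R$ that is concave on $[0,\infty)$, and assume that its restriction $\rho$ to $[0,1]$ satisfies (3). Then $\rho$ is a modulus. Let $d=1$ and

$$S^1(t)=\exp f\big(X(t)\big),\qquad X(t)=X(0)+B(t),\tag{12}$$

where $B$ is a one-dimensional Brownian motion with its usual filtration. As a homeomorphic image of Brownian motion, $S^1$ is a Feller diffusion on $(0,\infty)$.

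**THEOREM 5.1.** In the market (12), conditions a)–d) of Theorem 4.1 are equivalent. If d) fails, then from every initial portfolio containing the risky asset some strategy explodes almost surely.

**Proof.** We first verify SP with $\kappa=0$ and with $\Lambda$ the local time of $X$ at zero. Let $h=\theta(\varepsilon)\le1$ and $g=q(h)$. Put $f_h(z)=gz$ for $|z|\le h$, and $f_h=f$ elsewhere. Then $|f-f_h|\le\varepsilon$, the function $f_h$ is odd and concave on $[0,\infty)$, and

$$0\le f_h'(z)\le g\wedge q(|z|\wedge1).$$

Take $\tilde Z=f_h(X)-f(X(0))$. By the Itô–Tanaka formula [17, Theorem VI.1.5],

$$M=\int_0^\cdot f_h'(X)\,dB,\qquad A=\frac12\int\Lambda^z\,f_h''(dz),$$

where $\Lambda^z$ is the local time at $z$.

The second derivative of $z\mapsto f_h(|z|)$ is the measure $2g\delta_0-|f_h''|$. Applying the same formula to this function, we obtain

$$\frac12\int\Lambda^z(t)\,|f_h''|(dz)=g\Lambda(t)+M'(t)-f_h(|X(t)|)+f_h(|X(0)|),$$

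where $M'$ is a martingale with $\langle M'\rangle=\langle M\rangle$. The increments of the left-hand side dominate those of $|A|$. By concavity,

$$\big|f_h(|X(t)|)-f_h(|X(0)|)\big|\le f(|B(t)|)\le f(1)\big(1+|B(t)|\big).$$

Thus (5) holds with

$$\Xi=2\sup_{t\le T}|M'(t)|+2f(1)\Big(1+\sup_{t\le T}|B(t)|\Big)+\tfrac12\langle M\rangle(T).$$

The density of $X(s)$ is at most $(2\pi s)^{-1/2}$, and $(g\wedge q(r))^2\le Cg^{1-\beta}r^{\beta^2-1}$ for $0<r\le1$. Hence

$$\mathbb E\langle M\rangle(T)\le q(1)^2T+C\sqrt T\int_0^1\big(g\wedge q(r)\big)^2dr\le Cg^{1-\beta}(T+1).$$

This gives (6). Corollary 3.2 now yields d) ⇒ c) ⇒ b) ⇒ a).

Suppose that $I(1,\infty)<\infty$. Choose $x\ge1$ with $5\bar k(x)\le1\wedge\rho(1)$, and take the levels of Section 2 with $y=\infty$. By recurrence, the investor can wait until a sale of the initial holding leaves at least $x$ in the bank.

Put $\varepsilon_j=\bar k(x_j)$ and $z_j=\theta(5\varepsilon_j)\le1$. In stage $j$ repeat the following operation $\nu_j=\lceil\lambda_j/\varepsilon_j\rceil$ times: wait until $X=0$, invest all cash, and sell when $X=z_j$. The price rises by the factor $e^{5\varepsilon_j}$. At wealth at least $x_j$, each of the two transactions multiplies the wealth by at least $1-\varepsilon_j\ge e^{-2\varepsilon_j}$. Each operation therefore multiplies it by at least $e^{\varepsilon_j}$, and stage $j$ ends with at least $x_{j+1}$.

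By Tanaka's formula, the local time at zero accumulated during one operation has mean $2z_j$. By Lemma 2.2 ii), $z_j\le C\varepsilon_j/G_j$. No local time accumulates while the investor waits for $X=0$. The local time used by all the stages thus has mean at most

$$C\sum_j\frac{\lambda_j+\varepsilon_j}{G_j}<\infty.$$

Since $\Lambda(\infty)=\infty$ a.s., all the stages are completed in finite time. ■

## 6. Examples

### 6a. Constant fees and power costs

**COROLLARY 6.1.** Consider a Gaussian market satisfying UB and LB, or a diffusion market as in Section 5. Let $k(v)=O(v^a)$ for some $a<1$, which includes $k\equiv K$. Then F holds if and only if

$$\int_0^1\frac{dh}{\rho(h)}=\infty.\tag{13}$$

**Proof.** For $v\ge1$ we have $K/v\le\bar k(v)\le Cv^{a-1}$. Substituting either bound as a new variable $\varepsilon$, we see that $I(1,\infty)=\infty$ if and only if $\int_0\theta(\varepsilon)\varepsilon^{-2}d\varepsilon=\infty$. By Fubini's theorem,

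$$\int_0^{\rho(1)}\frac{\theta(\varepsilon)}{\varepsilon^2}\,d\varepsilon=\int_0^1\Big(\frac1{\rho(h)}-\frac1{\rho(1)}\Big)dh.\qquad■$$

For $d=m=1$, the process (8) is a semimartingale if and only if $\varphi'\in L^2(0,\infty)$ [13, Theorem 6.5]. A function of Brownian motion is a semimartingale if and only if the function is a difference of convex functions [3]. In both of our scalar models these conditions amount to $\rho(h)=O(h)$. A constant fee therefore replaces the Lipschitz condition of the frictionless theory [11] by Osgood's condition (13).

For instance, F fails under a constant fee in the Feller market $S^1=\exp(X^{1/3})$, so it cannot be deduced from the Feller property and the conditions on costs in [16]. If $f(z)=z(\log(1/z))^b$ for small $z>0$, with $b>0$, the price is not a semimartingale, and a constant fee suffices if and only if $b\le1$.

### 6b. Fractional Brownian motion

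Let $d=m=1$ and $\varphi(t)=c_Ht^{H-1/2}$ for $t>0$, where $c_H>0$ and $H\in(0,1)\setminus\{1/2\}$. By scaling, UB and LB hold with $\rho(h)=h^H$. Hence $g(\varepsilon)=\varepsilon^{-(1-H)/H}$ for $\varepsilon\le1$.

**COROLLARY 6.2.** In this market F holds if and only if

$$\int_1^\infty\Big(\frac{k(v)}v\Big)^{(1-H)/H}\frac{dv}v=\infty.$$

In particular, if $k(v)$ is of order $v/(\log v)^a$ as $v\to\infty$, with $a\ge0$, then F holds if and only if $a\le H/(1-H)$.

Theorem 4.2 gives the speed of growth. Under a constant fee, the shortest explosion time from a large wealth $x$ is of order $x^{-(1-H)/H}$, with probability tending to one. At the critical value $a=H/(1-H)$, for fixed large $x$, the time needed to reach $y$ is of order $\log\log y$. Wealth can then grow doubly exponentially, although (7) holds.

### 6c. Mixed fractional Brownian motion

Let $Z=B'+B^H$, where $B'$ is a two-sided Brownian motion and $B^H$ is an independent two-sided fractional Brownian motion with $H\in(1/2,1)$. The investor observes only the past of $Z$, that is, its increments on $(-\infty,t]$. Cheridito [1] showed that mixed fractional Brownian motion with $H>1/2$ is a semimartingale in its own filtration exactly when $H>3/4$. For a constant fee the boundary case falls on the other side.

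**THEOREM 6.3.** If $H\ge3/4$, then F holds for every fee $k$. If $1/2<H<3/4$, then F holds if and only if

$$\int_1^\infty\Big(\frac{k(v)}v\Big)^{(3-4H)/(4H-1)}\frac{dv}v=\infty.$$

In particular, a constant fee suffices if and only if $H\ge3/4$.

**Proof.** The stationary process $\xi(t)=\int_{-\infty}^te^{u-t}dZ(u)$ has spectral density proportional to $(1+c|z|^{1-2H})/(1+z^2)$ with $c>0$. The logarithm of this density is integrable against $dz/(1+z^2)$. By Karhunen's theorem [12], $\xi(t)=\int_{-\infty}^t\varphi_0(t-u)\,dB(u)$ for some $\varphi_0\in L^2(0,\infty)$ and a Brownian motion $B$ whose past increments generate the same filtration as $\xi$. Since $dZ=d\xi+\xi\,dt$, this is also the filtration of $Z$, and (8) holds with $\mu=0$ and $\varphi=\varphi_0+\int_0^\cdot\varphi_0$.

Define

$$\rho(h)=\begin{cases}h^{2H-1/2},&1/2<H<3/4,\\ h\sqrt{\log(e/h)},&H=3/4,\\ h,&H>3/4.\end{cases}$$

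We shall verify UB in all three cases, and LB in the first two.

For a bounded function $\chi$ with compact support in $[0,\infty)$ write $Z[\chi]=\int\chi(-u)\,dZ(u)$, and similarly $B^H[\chi]$. Then $\|Z[\chi]\|_2^2=\|\chi\|_{L^2}^2+\|B^H[\chi]\|_2^2$. For $h\ge0$ and $r>0$, the norm $\|\varphi(\cdot+h+r)-\varphi(\cdot+h)\|_{L^2(0,\infty)}$ is the norm of the projection of $Z(h+r)-Z(h)$ on the past at time $0$. It therefore equals

$$\sup_\chi\frac{H(2H-1)}{\|Z[\chi]\|_2}\int_h^{h+r}P_s(\chi)\,ds,\qquad P_s(\chi)=\int_0^\infty\chi(u)(u+s)^{2H-2}du.\tag{14}$$

By Subsection 6b, the forecast of $B^H(t)$ given its noise up to time $0$ has a mean-square derivative at $t=1$. The covariance of this derivative with $B^H[\chi]$ is $H(2H-1)P_1(\chi)$. Hence $|P_1(\chi)|\le C\|B^H[\chi]\|_2$. For $0<s\le2$ we also have

$$|P_s(\chi)-P_1(\chi)|\le\|\chi\|_{L^2}\big\|(\cdot+s)^{2H-2}-(\cdot+1)^{2H-2}\big\|_{L^2(0,\infty)}\le Cq(s)\|\chi\|_{L^2}.$$

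To see the last inequality, estimate the two terms separately on $(0,1)$, and bound their difference by $Cu^{2H-3}$ on $(1,\infty)$. Thus (14) is at most $Crq(h)$ for $0<h,r\le1$. This bound on difference quotients shows that $\varphi$ has a locally absolutely continuous version on $(0,\infty)$ which satisfies UB.

For LB we use (14) for the increment $Z(h)-Z(0)$. The choice $\chi=1_{(0,h)}$ has covariance $(2^{2H-1}-1)h^{2H}$ with this increment, and variance at most $2h$. This proves LB for $H<3/4$, and also for $H=3/4$ when $h\ge1/2$.

For $H=3/4$ and $h<1/2$ take $\chi(u)=u^{-1/2}1_{(h,1)}(u)$. The covariance is at least $h\log(1/h)/C$. The variance is at most

$$\log(1/h)+C\int_0^1\!\!\int_0^1\big(uu'|u-u'|\big)^{-1/2}du\,du'\le\log(1/h)+C.$$

Hence LB holds in this case too.

If $H\ge3/4$, then $\rho$ satisfies (13). By the proof of Corollary 6.1, $I(1,\infty)=\infty$ for the constant fee $K$, and therefore for every $k\ge K$. If $H<3/4$, then $g(\varepsilon)=\varepsilon^{-(3-4H)/(4H-1)}$ for $\varepsilon\le1$. Theorem 4.1 completes the proof. ■

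## References

1. Cheridito P (2001) Mixed fractional Brownian motion. Bernoulli 7: 913-934
2. Cheridito P (2003) Arbitrage in fractional Brownian motion models. Finance Stochast 7: 533-553
3. Çinlar E, Jacod J, Protter P, Sharpe MJ (1980) Semimartingales and Markov processes. Z. Wahrsch. Verw. Gebiete 54: 161-219
4. Cordero F, Perez-Ostafe L (2015) Strong asymptotic arbitrage in the large fractional binary market. arXiv:1501.07445
5. Czichowsky C, Peyre R, Schachermayer W, Yang J (2018) Shadow prices, fractional Brownian motion, and portfolio optimisation under transaction costs. Finance Stochast 22: 161-180
6. Eastham JF, Hastings KJ (1988) Optimal impulse control of portfolios. Math. Oper. Res. 13: 588-605
7. Guasoni P, Rásonyi M, Schachermayer W (2008) Consistent price systems and face-lifting pricing under transaction costs. Ann. Appl. Probab. 18: 491-520
8. Guasoni P (2006) No arbitrage under transaction costs, with fractional Brownian motion and beyond. Math. Finance 16: 569-582
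9. Guasoni P, Nika Z, Rásonyi M (2019) Trading fractional Brownian motion. SIAM J. Financial Math. 10: 769-789
10. Jouini E, Kallal H, Napp C (2001) Arbitrage and viability in securities markets with fixed trading costs. J. Math. Econom. 35: 197-221
11. Kardaras C, Platen E (2011) On the semimartingale property of discounted asset-price processes. Stochastic Process. Appl. 121: 2678-2691
12. Karhunen K (1950) Über die Struktur stationärer zufälliger Funktionen. Ark. Mat. 1: 141-160
13. Knight FB (1992) Foundations of the Prediction Process. Oxford University Press
14. Lamert K, Auer BR, Wunderlich R (2023) Discretization of continuous-time arbitrage strategies in financial markets with fractional Brownian motion. arXiv:2311.15635
15. Osgood WF (1898) Beweis der Existenz einer Lösung der Differentialgleichung dy/dx = f(x,y) ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. Monatsh. Math. Phys. 9: 331-345
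16. Palczewski J, Stettner Ł (2007) Impulsive control of portfolios. Appl. Math. Optim. 56: 67-103
17. Revuz D, Yor M (1999) Continuous Martingales and Brownian Motion, 3rd edn. Springer
18. Rogers LCG (1997) Arbitrage with fractional Brownian motion. Math. Finance 7: 95-105
19. Rygiel A, Stettner Ł (2024) On general financial markets with concave transactions costs. arXiv:2409.20193
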